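\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tow}{\operatorname{tow}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{No Computable Bound on the Number of Neurons That a ReLU Youla-REN Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Youla-REN can approximate any controller that gives a linear plant a contracting and Lipschitz closed loop, provided that its recurrent equilibrium network (REN) is large enough. This paper shows that, for ReLU RENs with the standard contraction certificate, ``large enough'' cannot be bounded in terms of the size of the controller. We give a family of contracting and Lipschitz Youla parameters with two states and four ReLUs for which the number of neurons needed to reach one fixed accuracy is unbounded. For ReLU Youla parameters with rational weights, this number is not bounded by any computable function of the description length. Both results allow the REN any number of states, any real weights and any gain. They extend, with switching hyperplanes in place of neurons, to all continuous piecewise-affine models that are nonexpansive in a constant norm. Piecewise linearity is essential to the first result: a certified REN with three states and fifteen softplus neurons approximates each member of the family to any accuracy.
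\end{abstract}

\begin{IEEEkeywords}
Contraction, Youla parameterization, recurrent neural networks, lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{olicy} classes that are stable by construction make it possible to train a neural controller without ever trying a destabilizing one. They do so by building a stability certificate into the architecture, which raises the question of what the certificate costs.

For partially-observed linear plants, Wang, Barbara, Revay and Manchester \cite{wang} showed that it costs nothing in the limit of large networks. Every controller with a contracting and Lipschitz closed loop has a contracting and Lipschitz Youla parameter $\Q$ \cite[Prop.~1]{wang}. Every such $\Q$ can be approximated on bounded inputs by a recurrent equilibrium network (REN) with sufficiently many states and neurons \cite[Prop.~2]{wang}.

No sizes are given there. One would hope for the following improvement: if $\Q$ is already a small stable ReLU network, lacking only the certificate, then a certified network of comparable size approximates it. This paper shows that no such improvement holds for ReLU RENs, even if ``comparable'' means ``bounded by a computable function'' and states are free.

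\subsection{Background}

\paragraph{Certified Models and Universality}
RENs \cite{ren} and the related R2DNs \cite{r2dn} contract in a constant quadratic metric. The controllers of \cite{gu} are certified by a quadratic Lyapunov function for the closed loop, and \cite{react} carries the Youla-REN over to nonlinear plants. Universality of RENs rests on fading memory \cite{boyd}: one truncates the past and approximates a static map, see also \cite{miller}. Recent universality theorems cover continuous-time networks with a prescribed contraction margin \cite{ctrnn} and static networks with a certified Lipschitz bound \cite{goujon}. Truncating a recurrent network takes one copy of it per step of memory, and these results do not say whether some dependence on the memory is necessary.

\paragraph{Lower Bounds}
Metric-entropy bounds such as \cite{hutter} count the bits needed to describe a large class of systems, so they do not distinguish certified from uncertified models. The depth bounds of \cite{huang} concern static networks whose gain is constrained. Closest in spirit is the work of Ahmadi and Jungers \cite{ahmadi}, who showed that stable switched linear systems of fixed size can require arbitrarily complex Lyapunov functions. There the realization is fixed. Here it may be replaced by any other, of any order, with roughly the same input-output behaviour. We borrow from Telgarsky \cite{telgarsky} the idea of counting the linear pieces of an iterated tent map. That count alone gives no separation, since our target generates its pieces with four neurons.

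\paragraph{Undecidability}
Blondel, Bournez, Koiran and Tsitsiklis \cite{bbkt} proved that nilpotence of saturated linear systems is undecidable, and we use their theorem. Deducing uncomputable differences in size from undecidability is a classical idea \cite{meyer}. It does not apply directly to neuron counts, because a single real weight can encode any time constant.

\subsection{Contributions}
To our knowledge, no earlier work bounds from below the number of neurons that the contraction certificate alone costs, with states, weights and gain unrestricted. We prove the following.
\begin{enumerate}
\item There are contracting and Lipschitz networks with two states and four ReLUs whose certified ReLU approximants, at accuracy $1/4$, need arbitrarily many neurons (Theorem~\ref{thm:four}).
\item For contracting and Lipschitz ReLU networks with rational weights, the number needed has no computable bound in the description length (Theorem~\ref{thm:comp}).
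\item Both bounds hold for the number of switching hyperplanes of any continuous piecewise-affine model that is nonexpansive in some norm. They also hold in closed loop, for every stabilizable and detectable plant (Corollary~\ref{cor:loop}).
\item For the networks in item 1, which have memory of order $\lambda$, five states and $O(\log\lambda)$ certified ReLUs suffice. So do three states and fifteen certified softplus neurons, for every $\lambda$ and every accuracy (Proposition~\ref{prop:upper}).
\end{enumerate}
The lower bound in item 1 grows very slowly with $\lambda$, and we do not determine the true rate.

\section{Problem Setup}

As in \cite{wang}, the plant is stabilizable and detectable:
\[
x_+=Ax+Bu+d_x,\quad y=Cx+d_y .
\]
We write $d=(d_x,d_y)$ and $z=(x,u)$. Given base gains $K,L$ with $A-BK$ and $A-LC$ stable, the Youla controller with parameter $\Q:\tilde y\mapsto\tilde u$ is
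\begin{equation}\label{eq:youla}
\hat x_+=A\hat x+Bu+L\tilde y,\quad u=-K\hat x+\tilde u,
\end{equation}
where $\tilde y=y-C\hat x$. A system is \emph{contracting} if differences of initial states decay exponentially, uniformly over states and inputs. It is \emph{Lipschitz} if it has finite incremental $\ell^2$ gain.

A system has \emph{finite memory} if its update and output maps are globally Lipschitz and, for some $\tau$, its state at time $\tau$ does not depend on its initial state. Such a system is contracting, since state differences grow at most geometrically for $\tau$ steps and then vanish. It is Lipschitz, since each output is a uniformly Lipschitz function of the last $\tau+1$ inputs.

We say that $\tilde\Q$ \emph{$\epsilon$-approximates} $\Q$ if, for some initial states and some $t_0$, their outputs differ by at most $\epsilon$ at all times $t\ge t_0$, for all inputs with $\|\tilde y\|_\infty\le1$.

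\subsection{Model Classes}
A REN with $n_\chi$ states and $n_v\ge 1$ neurons is
\begin{equation}\label{eq:ren}
\begin{aligned}
\chi_+&=A_\chi\chi+B_1w+B_2\tilde y+b_\chi,\\
v&=C_1\chi+D_{11}w+D_{12}\tilde y+b_v,\quad w=\sigma(v),\\
\tilde u&=C_2\chi+D_{21}w+D_{22}\tilde y+b_u,
\end{aligned}
\end{equation}
where $\sigma$ acts entrywise and has slope in $[0,1]$. The ReLU is $\sigma(s)=[s]^+=\max(s,0)$. The REN is \emph{acyclic} if $D_{11}$ is strictly lower triangular. By a \emph{ReLU network} we mean an acyclic ReLU model \eqref{eq:ren} with no further condition on its weights.

A REN is \emph{certified} if there are $P\succ0$ and a diagonal $\Lambda\succ0$ such that, for all $(\chi,w)\ne0$,
\begin{equation}\label{eq:lmi}
|A_\chi\chi+B_1w|_P^2+2w^\top\Lambda(C_1\chi+D_{11}w-w)<|\chi|_P^2 .
\end{equation}
This is the condition of \cite[Thm.~1]{ren}, which makes \eqref{eq:ren} well-posed and contracting. The direct parameterization used in \cite{wang} produces only certified RENs.

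More generally, consider $\chi_+=\Phi(\chi,\tilde y)$, $\tilde u=\Psi(\chi,\tilde y)$, with $\chi$ of any finite dimension. We call this model \emph{admissible of size $H\ge1$} if one of the following holds.
\begin{enumerate}
\item[(a)] $\Phi$ and $\Psi$ are continuous, and affine on each cell of an arrangement of $H$ distinct hyperplanes in $(\chi,\tilde y)$-space. Moreover, for some norm,
\[\|\Phi(\chi,\tilde y)-\Phi(\chi',\tilde y)\|\le\|\chi-\chi'\|\quad\forall\chi,\chi',\tilde y.\]
\item[(b)] It is an acyclic certified ReLU REN with $n_v=H$.
\end{enumerate}
Case (b) is listed separately only because it gives a better bound for acyclic RENs.

\begin{lem}\label{lem:pwa}
A certified REN whose activation is piecewise linear with $b\ge1$ breakpoints is admissible of size at most $b\,n_v(b+1)^{n_v}$. For the ReLU this is $n_v2^{n_v}$.
\end{lem}
\begin{proof}
The slope restriction gives $\Delta w^\top\Lambda(\Delta v-\Delta w)\ge0$, so by \eqref{eq:lmi} the update is nonexpansive in $|\cdot|_P$.

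Assign a linear piece of $\sigma$ to each neuron, so that $w=Dv+w^0$ with $D$ diagonal and $0\preceq D\preceq I$. The matrix $I-D_{11}D$ is invertible. Indeed, if $v=D_{11}Dv$ and $w=Dv$, then $w^\top\Lambda(D_{11}w-w)\ge0$, so \eqref{eq:lmi} gives $w=0$ and hence $v=0$. Each of the $(b+1)^{n_v}$ assignments thus gives a candidate for $v$ that is affine in $(\chi,\tilde y)$. Take the hyperplanes on which a nonconstant entry of a candidate equals a breakpoint, or any one hyperplane if there are none. A candidate that solves \eqref{eq:ren} at one point of an open cell solves it on the closure of that cell, and the solution is unique.
\end{proof}

\section{Small Controllers That Need Large RENs}

Our controllers can be made to follow, for a long but finite time, the driven tent map
\begin{equation}\label{eq:tent}
r_{t+1}=1+\xi_t-\tfrac32|r_t|,\quad \xi_t\in[0,1],
\end{equation}
from a fixed $r_0\in[-2,2]$. Note that $r_t$ stays in $[-2,2]$.

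We say that a model \emph{tracks \eqref{eq:tent} for $T$ steps} if there are an initial state, an input of the form
\begin{equation}\label{eq:input}
\tilde y_t=\tilde y^0_t+\sum_{s=0}^t h_{t-s}\,\xi_s
\end{equation}
with fixed vectors $\tilde y^0_t,h_j$, and affine functions $\hat r_t$ of $(\xi_0,\dots,\xi_t,\tilde u_0,\dots,\tilde u_t)$, such that
\[|\hat r_t-r_t|\le\tfrac14\quad\text{for all } t<T \text{ and } \xi\in[0,1]^T.\]

Let $\tow(0)=1$, $\tow(j+1)=2^{\tow(j)}$ and $\log^*T=\max\{j:\tow(j)\le T\}$. Define
\[
\omega(T)=\frac{J}{128\log_2(2J)},\quad J=\Big\lfloor\frac{\log^*T}{3}\Big\rfloor,
\]
with $\omega(T)=0$ if $J=0$. This function is computable, nondecreasing and unbounded. The main work of the paper is the following bound, which is proved in Section~\ref{sec:proof}.

\begin{prop}\label{prop:main}
If an admissible model of size $H$ tracks \eqref{eq:tent} for $T$ steps, then $H>\omega(T)$.
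\end{prop}

\subsection{Four Neurons}
For a positive integer $\lambda$, let $\Q_\lambda$ be the single-input single-output system
\begin{equation}\label{eq:Q}
\begin{aligned}
p_+&=[\tilde y]^+-[\tilde y-1]^+,\\
r_+&=\big[\lambda(p_+-p)-1-\tfrac32|r|\big]^+-2,\qquad \tilde u=r.
\end{aligned}
\end{equation}
Since $|r|=2[r]^+-r$, this is a ReLU network with two states and four neurons. It retains $r$ only while the saturated input $p$ is rising, which cannot last.

\begin{thm}\label{thm:four}
Each $\Q_\lambda$ has finite memory, so it is contracting and Lipschitz. If $\lambda=5T$, every admissible model that $\frac14$-approximates $\Q_\lambda$ has size $H>\omega(T)$. In particular, whatever its number of states, a certified ReLU REN needs $n_v2^{n_v}>\omega(T)$, and $n_v>\omega(T)$ if it is acyclic.
\end{thm}
\begin{proof}
For $t\ge1$ the state $p_t$ lies in $[0,1]$ and depends only on the input. Hence $p_{t+1}-p_t\le1/\lambda$ for some $t\in\{1,\dots,\lambda\}$ determined by the input. For this $t$ we have $r_{t+1}=-2$ from every initial state. So $\Q_\lambda$ has finite memory with $\tau=\lambda+1$.

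Apply the zero input for $\max(t_0,2)$ steps, which gives $(p,r)=(0,-2)$, and move the time origin there. Then apply
\[\tilde y_t=\frac1\lambda\sum_{s=0}^t(4+\xi_s)\in[0,1],\quad t<T.\]
This has the form \eqref{eq:input}. The argument of the last ReLU in \eqref{eq:Q} is $3+\xi_t-\frac32|r_t|\ge0$, so $r$ obeys \eqref{eq:tent}. The approximating model therefore tracks \eqref{eq:tent} with $\hat r_t$ equal to its output. Proposition~\ref{prop:main} and Lemma~\ref{lem:pwa} give the bounds.
\end{proof}

\subsection{No Computable Bound}
The memory of $\Q_\lambda$ is set by one large weight. We now replace that weight by a timer with a short description. Let $\clip_c$ denote entrywise saturation to $[-c,c]$, i.e. $\clip_c(s)=[s+c]^+-[s-c]^+-c$ for $c\ge0$. We use the following result.

\emph{Theorem (Blondel et al.~\cite{bbkt}).} No algorithm decides, given a square rational matrix $S$, whether $f(\zeta)=\clip_1(S\zeta)$ is nilpotent, i.e. whether $f^N\equiv0$ for some $N$.

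\begin{thm}\label{thm:comp}
For every computable $\beta:\mathbb N\to\mathbb N$ there is a single-input single-output ReLU network $\Q$, with finite memory and rational weights, such that every admissible model that $\frac14$-approximates $\Q$ has size $H>\beta(\langle\Q\rangle)$. Here $\langle\Q\rangle$ is the number of bits in the description of $\Q$. The same statement holds for the number of neurons of certified ReLU RENs.
\end{thm}
\begin{proof}
Given $S\in\mathbb Q^{n\times n}$, let $c=\max(2,\|S\|_\infty)$. Define a system $\Q_S$ as follows. Put $a=4\tilde y$, and let $\rho\in\R^n$ be a shift register holding the previous $n$ values of $a$. The other states are $\theta,r\in\R$ and $\zeta\in\R^n$, the output is $r$, and
\begin{align*}
\bar\theta&=\min\big\{1,\ 2[\theta]^++[a-2]^++[1-c^n|\zeta|_\infty]^+\big\},\\
l&=[a-3]^+-[a-4]^+,\\
\theta_+&=\bar\theta-l,\\
\zeta_+&=\clip_{1-\bar\theta}(S\zeta)+\clip_l(\rho),\\
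r_+&=\clip_{2(1-\bar\theta)}\big(a-\tfrac32|r|\big).
\end{align*}
This is a ReLU network with rational weights, computable from $S$. The signal $\bar\theta$ erases $(\zeta,r)$, and $l$ loads a new $\zeta$. Suppose that $f$ is nilpotent, and let $N$ be least with $f^N\equiv0$.

\textit{Finite memory.} If $\bar\theta_t=1$ at a time $t\ge n$, the next state depends only on the input. We show that, for $\tau$ large enough, there is a time in $\{n,\dots,n+\tau\}$, determined by the input, at which $\bar\theta=1$ from every initial state.

If $l_t>0$ at one of these times, then $a_t>3$ and so $\bar\theta_t=1$. Otherwise $\bar\theta_{t+1}\ge\min(1,2\bar\theta_t)$ throughout. Suppose that $\bar\theta_{n+\tau}<1$. Then $\bar\theta_t\le\eta:=2^{N-\tau}$ for $n\le t\le n+N$, and hence $|\zeta_{t+1}-f(\zeta_t)|_\infty\le\eta$ at these times. Since $f$ is $c$-Lipschitz and $f^N\equiv0$, we get $|\zeta_{n+N}|_\infty\le Nc^N\eta$. For $\tau$ large, depending only on $S$, this forces $\bar\theta_{n+N}\ge\frac12>\eta$, a contradiction.

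\textit{A long run.} Near the origin $f^N(\zeta)=S^N\zeta$, so $S$ is nilpotent and $S^n=0$. Hence $|\zeta|_\infty\le c^{-n}$ implies $f^n(\zeta)=S^n\zeta=0$. Assume that $T:=N-n-1\ge1$. Choose $\zeta^0$ with $f^{N-1}(\zeta^0)\neq0$ and put $\zeta^*=f(\zeta^0)\in[-1,1]^n$. Then $|f^t(\zeta^*)|_\infty>c^{-n}$ for $t<T$.

After time $t_0$, fill the register with $\zeta^*$ and apply $a=4$. This gives $(\theta,\zeta,r)=(0,\zeta^*,0)$. Now apply $a_t=1+\xi_t$. For $T$ steps $\bar\theta=l=0$, the state $\zeta$ follows $f$, and $r$ obeys \eqref{eq:tent}. All these inputs satisfy $|\tilde y|\le1$. By Proposition~\ref{prop:main}, every admissible $\frac14$-approximant of $\Q_S$ has $H>\omega(N-n-1)$.

\textit{Reduction.} Suppose that the theorem fails for some $\beta$. Then, whenever $f$ is nilpotent, either $N\le n+1$ or $\omega(N-n-1)<\beta(\langle\Q_S\rangle)$. So from $S$ we can compute $N'$ such that $f$ is nilpotent if and only if $f^{N'}\equiv0$. This identity can be checked by finitely many rational linear programs, which contradicts \cite{bbkt}. For the last claim, apply the first to $\beta2^\beta$ and use Lemma~\ref{lem:pwa}.
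\end{proof}

\subsection{Closed-Loop Responses}
The bounds persist if only the closed-loop response has to be matched, and if the base controller may be changed.

\begin{cor}\label{cor:loop}
For every plant and base gains $K,L$ there are $M,\epsilon>0$ with the following property. Let $\K$ be the controller \eqref{eq:youla}, started with $\hat x_0=x_0$, whose parameter is a network $\Q$ from Theorem~\ref{thm:four} or from the proof of Theorem~\ref{thm:comp}, acting between the first entries of $\tilde y$ and $\tilde u$. Its closed loop is contracting and Lipschitz. Suppose that a Youla controller with any base gains, an admissible parameter $\tilde\Q$ and some initial state reproduces the response $z$ of $\K$ within $\epsilon$, from some time on, for all $\|d\|_\infty\le M$. Then $\tilde\Q$ obeys the lower bound of that theorem.
\end{cor}
\begin{proof}
The closed loop is contracting and Lipschitz because $\Q$ is \cite[Prop.~1]{wang}. Let $e_1$ denote a first coordinate vector, and put $M=|(Le_1,e_1)|$ and $\epsilon=1/(4|e_1^\top[K\ \ I]|)$. For a scalar signal $\nu$ with $\|\nu\|_\infty\le1$, take $d=(Le_1\nu,e_1\nu)$. Under $\K$ we have $\hat x=x$ at all times, so $\tilde y=e_1\nu$ and $e_1^\top(Kx+u)=\Q(\nu)$.

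Let $\nu$ be the test input from the proof of the theorem. In the second closed loop, the input of $\tilde\Q$ is a free response plus a linear time-invariant function of $d$, so it has the form \eqref{eq:input}. The signal $\hat r=e_1^\top(Kx+u)$ is a causal affine function of $d$ and the output of $\tilde\Q$, and it is within $\frac14$ of $\Q(\nu)$. So $\tilde\Q$ tracks \eqref{eq:tent} for the same number of steps as in that proof.
\end{proof}

\begin{remark}
The same argument applies to a ReLU controller in direct feedback whose whole closed loop satisfies \eqref{eq:lmi}, which is the kind of condition enforced in \cite{gu}. That closed loop is itself a certified REN with input $d$ and output $z$.
\end{remark}

\section{Proof of the Tracking Bound}\label{sec:proof}

The idea is to sort the switching signals of the model by magnitude. A nonexpansive model shrinks an interval when it folds it, so following \eqref{eq:tent} for $k$ steps takes signals of many magnitudes. Time invariance confines the relevant magnitudes to a finite set that depends on $k$ but not on the starting time. Over a much longer window this set is too small, and new magnitudes must appear at a positive rate per step. With only $H$ signals per step, this can happen for only boundedly many window lengths.

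Suppose, for a contradiction, that an admissible model tracks \eqref{eq:tent} for $T$ steps with $1\le H\le\omega(T)$. Then
\begin{equation}\label{eq:J}
128H\log_2(2J)\le J .
\end{equation}
Put $k_1=2^J$ and $k_{j+1}=2^{k_j^2}$. Since $k_1\le\tow(J)$ and $k_j^2\le2^{k_j}$, we have $k_J\le\tow(3J)\le T$. Below, $k$ is one of $k_1,\dots,k_J$. Thus $k$ is a power of two, $k\ge2^{128}$ and $H\le k/8$. Set
\[\delta=2^{-k/16},\qquad \kappa=3(kH)^2\le k^4 .\]

\subsection{Switching Signals}
We attach $H$ signals $v_t^1,\dots,v_t^H$ to the model. Throughout, zero counts as having positive sign.

In case (b), we rescale the neurons so that $\Lambda=I$, which is possible because the ReLU is positively homogeneous. The signals are then the neuron inputs.

In case (a), let $\psi=(\chi,\tilde y)$ and $F(\psi)=(\Phi(\psi),0)$, so that
\[\psi_{t+1}=F(\psi_t)+(0,\tilde y_{t+1}).\]
The map $F$ is nonexpansive in the norm $\|\psi\|=\|\chi\|+\Gamma|\tilde y|$, where $\Gamma>0$ is a Lipschitz constant of $\Phi$ in $\tilde y$. Write the hyperplanes as $c_i^\top\psi+c_i^0=0$, with $c_i$ of dual norm one, and put $v_t^i=c_i^\top\psi_t+c_i^0$. Orient them so that $c_i^\top\psi^*>0$ for all $i$ and one fixed vector $\psi^*$. Moving a point slightly along $\psi^*$ shows that it lies in the closure of an open cell with the same signs. We call this the cell of the point.

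Fix a \emph{window} $\{s,\dots,s+k-1\}\subset\{0,\dots,T-1\}$, and fix all $\xi_t$ with $t\ne s$. Until Section~\ref{sec:sum}, $\xi\in[0,1]$ denotes the remaining variable $\xi_s$. A \emph{slot} is a pair $e=(t,i)$ with $t$ in the window, and its value is $v_e(\xi)=v^i_t$. The \emph{pattern} of $\xi$ is the list of the signs of the $kH$ slots.

\begin{lem}\label{lem:sep}
If $|\xi-\xi'|\ge\delta$, then $\xi$ and $\xi'$ have different patterns.
\end{lem}
\begin{proof}
Two steps of \eqref{eq:tent} map an interval of length $\ell\le\frac23$ onto one of length at least $\frac98\ell$. Indeed, a step multiplies length by $\frac32$ if $0$ is not an interior point, and by at least $\frac34$ if it is. If $0$ is interior at the first step, the image lies in $[1-\frac32\ell,\infty)\subset[0,\infty)$, so $0$ is not interior at the second. By passing to subintervals, $2m$ steps with $m\ge1$ map any interval of length $\ell$ onto one of length at least $\min\{(9/8)^m\ell,\frac34\}$.

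Now $r_{s+1}$ equals $\xi$ plus a constant. Hence $r_{s+k-1}$ varies by at least $\frac34$ on every $\xi$-interval of length $\ell_0=(8/9)^{k/2-1}$, and $\hat r_{s+k-1}$ varies by at least $\frac14$. Since $\log_2\frac98>\frac16$, we have $\delta>18\ell_0$.

If $\xi$ and $\xi'$ have the same pattern, then convex combinations of their two trajectories are trajectories on the window. So $\hat r_{s+k-1}$ is affine between $\xi$ and $\xi'$, with slope at least $1/(4\ell_0)$ in magnitude. It then varies by more than $\frac92$, which contradicts $|\hat r_{s+k-1}|\le\frac94$.
\end{proof}

The next lemma is the only place where nonexpansiveness or the certificate is used. Its point is that $\kappa$ is polynomial in $k$, whatever the weights and the state dimension.

\begin{lem}\label{lem:bilip}
To each pattern one can assign a vector $g\in\R^{kH}$, independent of $s$ and of the fixed values $\xi_t$, with the following property. Let the patterns of $\xi$ and $\xi'$ agree outside a nonempty set $U$ of slots. Let $g$ belong to the pattern of $\xi$, and put $\gamma=\max_{e\in U}|g_e|$. Then
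\begin{equation}\label{eq:bilip}
\frac{\gamma}{\kappa}|\xi'-\xi|\le\max_{e\in U}|v_e(\xi')-v_e(\xi)|\le\kappa\gamma|\xi'-\xi| .
\end{equation}
\end{lem}
\begin{proof}
Let $\Delta$ denote the value at $\xi'$ minus the value at $\xi$. It suffices to show that, for every slot $e$,
\begin{equation}\label{eq:two}
|\Delta v_e-g_e\Delta\xi|\le2(kH)^2\min\Big\{\gamma|\Delta\xi|,\ \max_{e'\in U}|\Delta v_{e'}|\Big\}.
\end{equation}

\textit{Case (a).} Let $A_t$ be the linear part of $F$ on the cell of $\psi_t(\xi)$. All linear parts of $F$ have operator norm at most one. Following the segment from $\psi_t(\xi)$ to $\psi_t(\xi')$ gives $\Delta F(\psi_t)=\bar A_t\Delta\psi_t$. Here $\bar A_t$ is a convex combination of linear parts of cells whose signs agree with those of $\psi_t(\xi)$ outside $U$.

By continuity, the linear parts of two cells adjacent across hyperplane $i$ differ by $bc_i^\top$ for some vector $b$, and $\|b\|\le2$. A generic segment between two cells crosses just the hyperplanes that separate them, one at a time. Hence, for every vector $\phi$,
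\begin{equation}\label{eq:jump}
\|(\bar A_t-A_t)\phi\|\le2\sum_{i:(t,i)\in U}|c_i^\top\phi| .
\end{equation}
Define $\phi_s=(0,h_0)$, $\phi_{t+1}=A_t\phi_t+(0,h_{t+1-s})$ and $g_{(t,i)}=c_i^\top\phi_t$. Indexed relative to the window, $g$ depends only on the pattern. The error $E_t=\Delta\psi_t-\phi_t\Delta\xi$ satisfies $E_s=0$ and
\begin{align*}
E_{t+1}&=\bar A_tE_t+(\bar A_t-A_t)\phi_t\Delta\xi\\
&=A_tE_t+(\bar A_t-A_t)\Delta\psi_t .
\end{align*}
By \eqref{eq:jump}, the first line gives $\|E_t\|\le2kH\gamma|\Delta\xi|$, and the second gives $\|E_t\|\le2kH\max_{e\in U}|\Delta v_e|$. Since $\Delta v_{(t,i)}-g_{(t,i)}\Delta\xi=c_i^\top E_t$, we obtain \eqref{eq:two}.

\textit{Case (b).} Stack the neuron signals over the window. The linear equations in \eqref{eq:ren} become $v=G_0w+v^0+\xi\bar h$, where $G_0$ is strictly lower triangular and only $v^0$ depends on $s$ and the fixed values $\xi_t$.

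Summing \eqref{eq:lmi} along a trajectory of the linear part from $\chi=0$ gives $w^\top(G_0w-w)\le0$ for all $w$. Equivalently, $\|G_0w\|_2\le\|(2I-G_0)w\|_2$. So $G=G_0(2I-G_0)^{-1}$ is strictly lower triangular with $\|G\|_2\le1$. Substituting $w=(v+|v|)/2$ gives
\[v=G|v|+v^1+\xi h',\qquad h'=2(2I-G_0)^{-1}\bar h,\]
with $v^1$ independent of $\xi$.

Let $D$ be the diagonal matrix of signs at $\xi$, and put $g=(I-GD)^{-1}h'$. We have $\Delta|v|=\bar D\Delta v$, where $\bar D$ is diagonal, has entries in $[-1,1]$, and equals $D$ outside $U$. Then $E=\Delta v-g\Delta\xi$ satisfies
\begin{align*}
E&=G\bar DE+G(\bar D-D)g\Delta\xi\\
&=GDE+G(\bar D-D)\Delta v .
\end{align*}
Both $G\bar D$ and $GD$ are nilpotent with norm at most one, so $(I-G\bar D)^{-1}$ and $(I-GD)^{-1}$ have norm at most $kH$. This gives \eqref{eq:two}.
\end{proof}

\subsection{New Magnitudes in One Window}
The \emph{exponent} of a nonzero number $v$ is $\lfloor\log_2|v|\rfloor$. Let $\Sigma_k$ be the set of exponents of all nonzero numbers in the intervals
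\[\big[\,\delta|g_e|/(2\kappa),\ \kappa|g_e|\,\big],\]
where $e$ ranges over the slots and $g$ over the vectors of Lemma~\ref{lem:bilip}. This set is the same for all windows of length $k$ and all values of the other inputs. There are at most $kH2^{kH}$ intervals, and each contributes at most $\log_2(2\kappa^2/\delta)+2\le k$ exponents. Hence
\begin{equation}\label{eq:sigma}
|\Sigma_k|\le k^32^{k^2/8}\le2^{k^2/4}.
\end{equation}

\begin{lem}\label{lem:window}
Let $O\subset\mathbb Z$ have at most $\sqrt k$ elements, and call a slot \emph{new} if the exponent of its value lies in $\Sigma_k\setminus O$. The set of $\xi\in[0,1]$ with at most $m=4Hk/J$ new slots has measure at most $\frac12$.
\end{lem}
\begin{proof}
Suppose not. A maximal $\delta$-separated subset of this set has at least $1/(4\delta)=2^{k/16-2}$ points. Label each point by its set of new slots together with their signs. By \eqref{eq:J}, the number of labels is at most
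\[
2^m\sum_{j\le m}\binom{kH}{j}\le\Big(\frac{2\mathrm e\,kH}{m}\Big)^m\le(2J)^{4Hk/J}\le2^{k/32}.
\]
So some set $X_0$ of at least $2^{k/32-2}$ of these points has a common label.

Consider any $X\subset X_0$ with at least two points. Let $U(X)$ be the set of slots whose sign is not constant on $X$. It is nonempty by Lemma~\ref{lem:sep}. Put
\[\mu(X)=\max\{|v_e(\xi)|:\xi\in X,\ e\in U(X)\}>0 .\]
We apply \eqref{eq:bilip} with $U=U(X)$ to prove two claims.

\textit{Claim 1: the exponent of $\mu(X)$ lies in $O$.} Let the maximum be attained at $(\xi,e)$, and choose $\xi'\in X$ at which $v_e$ has the other sign. Then
\[\mu(X)\le\max_{e'\in U}|v_{e'}(\xi')-v_{e'}(\xi)|\le2\mu(X).\]
Since $\delta\le|\xi'-\xi|\le1$, \eqref{eq:bilip} gives $\delta\gamma/(2\kappa)\le\mu(X)\le\kappa\gamma$. So the exponent lies in $\Sigma_k$. The slot $e$ is not new at $\xi$, because new slots have constant sign on $X_0$. This proves the claim.

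\textit{Claim 2: $X$ splits into at most $8\kappa^2$ parts $X'$, each of which is a single point or has $\mu(X')\le\mu(X)/2$.} Let $\ell$ be the diameter of $X$. Every $\xi\in X$ is at distance at least $\ell/2$ from some other point of $X$. By the left side of \eqref{eq:bilip}, its constant $\gamma$ is at most $4\kappa\mu(X)/\ell$. By the right side, every $v_e$ with $e\in U(X)$ is therefore Lipschitz on $X$ with constant $4\kappa^2\mu(X)/\ell$.

Cut the convex hull of $X$ into $8\kappa^2$ equal intervals. On each resulting part $X'$, these $v_e$ vary by at most $\mu(X)/2$. Every slot of $U(X')\subset U(X)$ takes both signs on $X'$, so its magnitude there is at most $\mu(X)/2$. This proves the claim.

Starting from $X_0$, split repeatedly until only single points remain. Along each branch, the exponents of $\mu$ are distinct elements of $O$. Hence
\[|X_0|\le(8\kappa^2)^{|O|}\le2^{\sqrt k\,(3+8\log_2k)}<2^{k/32-2},\]
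since $k\ge2^{128}$. This is a contradiction.
\end{proof}

\subsection{Summing over Window Lengths}\label{sec:sum}
For $j=1,\dots,J$, let
\[O_j=\bigcup_{i<j}\Sigma_{k_i},\qquad R_j=\Sigma_{k_j}\setminus O_j .\]
The sets $R_j$ are disjoint. We have $O_1=\emptyset$ and, by \eqref{eq:sigma},
\[|O_{j+1}|\le J2^{k_j^2/4}\le2^{k_j^2/2}=\sqrt{k_{j+1}} .\]

Now let the $\xi_t$ be independent and uniform on $[0,1]$. For each $j$, partition $\{0,\dots,k_J-1\}$ into windows of length $k_j$. In each window, condition on all $\xi_t$ except the one at its first time, and apply Lemma~\ref{lem:window} with $O=O_j$. The expected number of slots in the window with exponent in $R_j$ is at least $2Hk_j/J$.

Summing over the windows gives at least $2Hk_J/J$ such slots in expectation. Since the $R_j$ are disjoint, summing over $j$ gives at least $2Hk_J$ distinct slots. But there are only $Hk_J$ slots. This proves Proposition~\ref{prop:main}.\hfill$\Box$

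\section{Upper Bounds and the Role of the Activation}

We finally show that the number of states is not the obstacle for $\Q_\lambda$, and that a smooth activation removes the obstacle altogether. The softplus function $\varsigma(s)=\log(1+\mathrm e^s)$ is non-polynomial and has slope in $[0,1]$, so it is among the activations allowed in \cite{wang}.

\begin{prop}\label{prop:upper}
Let $\lambda\ge2$, start $\Q_\lambda$ at $(p,r)=(0,-2)$, and consider inputs with $\|\tilde y\|_\infty\le1$.
\begin{enumerate}
\item For every $\epsilon>0$, an acyclic certified softplus REN with $3$ states and $15$ neurons matches the output of $\Q_\lambda$ within $\epsilon$ at all times.
\item An acyclic certified ReLU REN with $5$ states and $O(\log\lambda)$ neurons matches it exactly.
\end{enumerate}
\end{prop}

\begin{proof}
We use a sufficient condition for \eqref{eq:lmi}. Let $W$ be the matrix of the linear map $(\chi,w)\mapsto(\chi_+,v)$, and suppose that its entrywise absolute value has spectral radius less than one. By the diagonal stability of nonnegative matrices, see e.g. \cite{rantzer}, there are diagonal $P,\Lambda\succ0$ with
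\[|\chi_+|_P^2+|v|_\Lambda^2<|\chi|_P^2+|w|_\Lambda^2\quad\text{for } (\chi,w)\ne0.\]
This implies \eqref{eq:lmi}, because $2w^\top\Lambda(v-w)\le|v|_\Lambda^2-|w|_\Lambda^2$. The spectral radius is determined by the cycles of the signal-flow graph, so feedforward parts may have any gain.

Both constructions store $r$ at a scale that shrinks at every step. With $p_+$ as in \eqref{eq:Q} and $b=\lambda(p_+-p)-1$, consider
\begin{equation}\label{eq:lift}
\begin{aligned}
n_+&=\big[n+1-(4\lambda+4)[-b]^+\big]^+,\\
q_+&=\big[\mathrm e^{-2n_+}b-\tfrac32\mathrm e^{-2}|q|\big]^+-2\mathrm e^{-2n_+},\\
\tilde u&=\mathrm e^{2n}q,
\end{aligned}
\end{equation}
started at $(p,n,q)=(0,0,-2)$. Then $q=\mathrm e^{-2n}r$ at all times. Indeed, if $b\ge0$ then $n_+=n+1$ and the identity is preserved, while if $b<0$ then $r_+=-2$ and $q_+=-2\mathrm e^{-2n_+}$.

Among any $2\lambda$ consecutive steps there is a \emph{reset}, meaning a step with $b\le-\frac12$. By induction $0\le n\le2\lambda$, and each reset leads to the state $(p_+,0,-2)$. At a reset the first bracket in \eqref{eq:lift} has argument at most $-1$. So all states in a neighbourhood of fixed radius lead to this same state.

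\textit{Proof of Claim 1.} As $N\to\infty$, locally uniformly,
\begin{gather*}
\varsigma(Ns)/N\to[s]^+,\qquad \mathrm e^N\varsigma(s-N)\to\mathrm e^s,\\
4N^2\Big(\varsigma\big(\tfrac{s+s'}N\big)-\varsigma\big(\tfrac sN\big)-\varsigma\big(\tfrac{s'}N\big)+\varsigma(0)\Big)\to ss' .
\end{gather*}
Write $|q|=[q]^++[-q]^+$. Then \eqref{eq:lift} and $p_+$ use seven ReLUs, two exponentials and two products. Replacing them as above takes $7+2+6=15$ softplus neurons. Also replace $n$ by $(1-1/N)n$ on the right side of the first equation.

The resulting update and output maps converge locally uniformly to the exact ones. The exact trajectories lie in a compact set, and a small state error is erased by the next reset, which comes within $2\lambda$ steps. Hence the output error tends to zero uniformly over time and inputs.

The signal-flow graph has one cycle through $n$, of gain $1-1/N$. It has two cycles through $q$, of equal length and total absolute gain $3\mathrm e^{-2}<1$, and no others. So the REN is certified.

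\textit{Proof of Claim 2.} Replace $n$ by $(1-\eta)n$ on the right side of the first equation, with $\eta=1/(48\lambda^2)$. Use three copies $q^0,q^1,q^2$ of the state $q$, all started at $-2$. In copy $i$, replace $n$ and $n_+$ in the exponentials by $\lfloor n+i/3\rfloor$ and $\lfloor n_++i/3\rfloor$. The output is the median of the three outputs.

These operations can be done with $O(\log\lambda)$ ReLUs whenever the number being rounded is at least $\frac18$ from the integers. The binary digits are extracted from the top, each by the test $[8(s-2^j)+1]^+-[8(s-2^j)]^+$ on the current remainder $s$. For a digit $\beta\in\{0,1\}$ and $|s|\le R$, we have $\beta s=[s+R-2R(1-\beta)]^+-R\beta$. So multiplying a bounded number by $\mathrm e^{\pm2^{j+1}\beta}$ takes one further ReLU per digit.

Consider a maximal run of steps with $b\ge0$, possibly empty. It has at most $\lambda$ steps, so during it $n$ stays within $2\lambda^2\eta=\frac1{24}$ of its starting value plus the number of steps taken. For at least two values of $i$, the starting value plus $i/3$ is at least $\frac16$ from the integers. For these $i$ the rounding is exact throughout the run, and the rounded value increases by one per step.

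These two copies are also correct at the start of the run. This holds initially, and a step with $b<0$ sets $q^i_+$ correctly whatever $q^i$ was. The median therefore equals $r$ at all times. The cycles are of the same two kinds as in Claim 1, so the REN is certified.
\end{proof}

\begin{remark}
For acyclic certified ReLU RENs, the least number of neurons that $\frac14$-approximates $\Q_\lambda$ thus lies between constant multiples of $\log^*\lambda/\log\log^*\lambda$ and $\log\lambda$, for large $\lambda$. Closing this gap is an open problem. The controllers constructed here are extremely sensitive over their finite memory, with gain exponential in $T$. Our results do not say what the certificate costs for controllers of moderate gain, nor whether Theorem~\ref{thm:comp} has an analogue for smooth activations with a different family of targets.
\end{remark}

\end{document}
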